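\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\title{The size of filters for EM iterates and the MLE\\ in stochastic hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
For a partially observed stochastic hybrid system with coefficients affine in a $p$-dimensional parameter, one EM iteration takes one pass of a finite-dimensional filter over the data. We ask whether passes can be saved. A path of fixed length is read $r$ times, in more than $r$ blocks, and the required accuracy is $e^{-L}$ with $L\to\infty$. First, we show that any fixed EM iterate and the maximum likelihood estimator (MLE), when nondegenerate, can be computed with a memory of order
\[
L\,(L/\log L)^{1/((1+1/p)^r-1)}
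\]
bits. Then, for two-state systems with drift $\pm\theta$ and a known, uniformly positive and uniformly analytic position-dependent switching rate, we prove that this order is necessary for the MLE and for every iterate after the $r$-th from a nonzero initial value. In these systems, finite-dimensional filters with locally H\"older updates therefore need $n$ passes for the $n$-th iterate, and no fixed number of passes gives the MLE.
\end{abstract}

\section{Introduction}
Let $(X,Y)$ be a stochastic hybrid system (SHS) on $\{e_1,\dots,e_k\}\times\mathbb{R}^d$ with a known initial state. The hidden component $X$ jumps from $e_i$ to $e_j$ at the rate $q^\theta_{ji}(Y_t)$, and the observed component satisfies
\[
\mathrm{d}Y_t=\mu^\theta(X_t,Y_t)\mathrm{d}t+\epsilon\,\mathrm{d}W_t,\quad 0\le t\le T .
\]
We consider exponential families
\begin{equation}\label{family}
q^\theta_{ji}=\varphi_{ji}(\theta)q^0_{ji}\quad(j\ne i),\qquad
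\mu^\theta=\sum_l\psi_l(\theta)\mu^l ,
\end{equation}
where the $q^0_{ji}$ are bounded and continuous, the $\mu^l$ are bounded and Borel, and $\varphi_{ji}>0$ and $\psi_l$ are affine functions on an open set $\Theta\subset\mathbb{R}^p$.

Extending Dembo and Zeitouni~\cite{DZ} and Elliott et al.~\cite{El}, Fukasawa~\cite{F} obtained finite-dimensional filters for the likelihood and for the EM update $\theta_{n+1}=M(\theta_n)$. The coefficients of the filters depend on $\theta_n$, so every iteration reads the data again. One may hope that a larger filter does two iterations at once, or reaches the MLE $\hat\theta$ in a fixed number of passes. We show that this is impossible in general, and we determine what it costs to save passes.

We measure a filter by the number of bits it must store to reach an accuracy $\delta$. Put
\begin{equation}\label{Sr}
L=\log\frac1\delta,\qquad S_r=L\left(\frac{L}{\log L}\right)^{1/((1+1/p)^r-1)} .
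\end{equation}
A finite-dimensional filter corresponds to $O(L)$ bits. For every family (\ref{family}), $r$ passes and $O(S_r)$ bits suffice for $\theta_n$ and $\hat\theta$ when these are nondegenerate. The main result is a matching lower bound for the two-state systems of Section~3, which have drift $\pm\theta$ and an analytic switching rate $q(y)$. For these, with $\theta_0\neq0$ and the path cut into more than $r$ blocks, the optimal order of memory is
\[
L\ \text{ for $\theta_n$ with $n\le r$},\qquad
S_r\ \text{ for $\theta_n$ with $n>r$ and for $\hat\theta$}.
\]
When $p=1$, the orders for $r=1,2,3$ are $L^2$, $L^{4/3}$ and $L^{8/7}$, apart from the powers of $\log L$ in (\ref{Sr}). The lower bound holds for arbitrary measurable, randomized algorithms and for data drawn from the model.

Our problem is related to the nonexistence of finite-dimensional filters. Hazewinkel et al.~\cite{HMS} proved nonexistence for the cubic sensor, and Krishnaprasad et al.~\cite{KMH} studied the infinite-dimensional Lie algebra of a linear system with unknown parameters. Emerson~\cite{Em} recently gave rank obstructions for differentiable quantum filters. These works concern conditional expectations computed in one pass. For several rounds, the closest result we know is that of Luo and Tsitsiklis~\cite{LT}, who bound from below the number of smooth real-valued messages needed to find a root of a polynomial shared by two processors. None of these gives a rate such as (\ref{Sr}). The statistical theory as $T\to\infty$, for which see Cheng~\cite{Ch}, is a separate matter; here $T$ is fixed.

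Several ideas are borrowed. The order $S_1$ is that of the metric entropy of entire functions of finite order, due to Kolmogorov and Tikhomirov~\cite{KT}. Our induction follows round and pass elimination in communication complexity~\cite{NW,GM}, and the exponent $1+1/(2^r-1)$ occurs for a graph problem in Assadi et al.~\cite{A}. In those works the law of the input is designed for the proof, whereas ours is the Wiener measure. To handle it we prove an estimate of the type of Norris' lemma~\cite{N} whose loss does not grow exponentially with the number of differentiations.

Section~2 defines the algorithms and gives the upper bound. Section~3 introduces the two-state systems, and Section~4 contains two Gaussian estimates. We prove the lower bound in Section~5 and apply it to finite-dimensional filters in Section~6.

\section{A construction by Taylor expansions}
Here we work with a general family (\ref{family}). After a change of units, $T=\epsilon=1$ and $Y_0=0$. Let $P$ be the Wiener measure on the space $\Omega$ of continuous paths starting at $0$, with the supremum norm $\|\cdot\|$. The law of $Y$ under any $\theta$ is equivalent to $P$. We therefore work under $P$; a probability that tends to zero under $P$ does so under the true law too.

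The equations in Theorems~4.2 and 6.1 of \cite{F} form a finite-dimensional linear system
\begin{equation}\label{filter}
\mathrm{d}U_t(\theta)=F_0(\theta,Y_t)U_t(\theta)\mathrm{d}t+\sum_{j=1}^dF_j(\theta,Y_t)U_t(\theta)\mathrm{d}Y^j_t,
\end{equation}
where $U_0$ is constant and the $F_j$ are affine in $\theta$, with coefficients bounded in $y$. The likelihood $\ell(\theta)$ with respect to $P$ is a linear function of $U_1(\theta)$. Further, $M(\theta)=\mathfrak{m}(\theta,U_1(\theta))$, where $\mathfrak m$ is the maximization step. Fix $\theta_0\in\Theta$. We call $\theta_n$ \emph{regular} at a path if $\mathfrak m$ is defined and Lipschitz near $(\theta_j,U_1(\theta_j))$ for each $j<n$. We call $\hat\theta\in\Theta$ regular if, for some $c>0$ depending on the path,
\[
\ell(\hat\theta)-\ell(\theta)\ge c\min\{1,|\theta-\hat\theta|^2\},\quad \theta\in\Theta .
\]

Fix a partition $0=t_0<\dots<t_K=1$, and call $[t_{i-1},t_i]$ the $i$-th block. An \emph{$r$-pass algorithm with $S$ bits} has a state in $\{0,1\}^S$, with a fixed initial value, and visits the blocks $1,\dots,K$ in this order $r$ times. At each visit, the new state is a Borel function of the old state, the restriction of $Y$ to the block, and a random seed independent of $Y$. The output is a function of the last state and the seed. All these functions are arbitrary, and may depend on $\delta$ and on the visit.

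For $S\ge L$ define the increasing sequence
\begin{equation}\label{scales}
\lambda_0=\log L,\qquad \lambda_j=(S\lambda_{j-1}^p)^{1/(p+1)} .
\end{equation}
Then $\lambda_j=S^{1-\rho^j}(\log L)^{\rho^j}$ with $\rho=p/(p+1)$. In particular, $\lambda_r=L$ exactly when $S=S_r$.

\begin{thm}\label{upper}
Fix $n,r\geq1$, and let $\tau$ be $\theta_n$ or $\hat\theta$. There are $r$-pass algorithms with $O(S_r)$ bits whose outputs $\tilde\tau$ satisfy
\[
P(\tau\text{ is regular},\ |\tilde\tau-\tau|>\delta)\to0\quad(\delta\to0).
\]
If $\tau=\theta_n$ and $n\le r$, then $O(L)$ bits suffice.
\end{thm}
{\it Proof: }
Let $\Psi_i(\theta)$ be the fundamental matrix of (\ref{filter}) over the $i$-th block. It depends only on the path in that block. Its Picard iterates are polynomials in $\theta\in\mathbb{C}^p$, and converge in $L^2$ at a factorial rate, locally uniformly in $\theta$. Gronwall's lemma gives $E|\Psi_i(\theta)|^2\le Ce^{C|\theta|^2}$. By the mean value inequality, $\Psi_i$ has an entire version with $E\sup_{|\theta|\le R}|\Psi_i|^2\le Ce^{CR^2}$. By the Borel--Cantelli lemma, almost surely
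\begin{equation}\label{growth}
|\Psi_i(\theta)|\le C_Ye^{|\theta|^3},\quad\theta\in\mathbb{C}^p .
\end{equation}
It suffices to succeed, for small $\delta$, at each path where (\ref{growth}) holds and $\tau$ is regular. If $\tau=\theta_n$ and $n\le r$, run the EM algorithm, truncating each stored number at $\pm1/\delta$ and rounding it to a multiple of $\delta^2$. The error is $O(\delta^2)$.

In general, take $S=S_r$ in (\ref{scales}). We arrange that after the $j$-th pass, the points $\theta_0,\dots,\theta_n$, or the point $\hat\theta$, are known within $e^{-\lambda_j}$. Put
\[
a=\frac1{7(p+1)},\quad \varrho_1=L^a,\quad \varrho_j=e^{-a\lambda_{j-1}}\ (j\ge2),\quad
D_j=\left\lceil\frac{8\lambda_j}{a\lambda_{j-1}}\right\rceil .
\]
The centers $z$ of the $j$-th pass are the approximations from the previous pass; for $j=1$ take $z=0$. On the polydisc of radius $e^{a\lambda_{j-1}}$, the function $x\mapsto\Psi_i(z+\varrho_jx)$ is bounded by $e^{o(\lambda_j)}$. For $j\geq 2$ its argument stays bounded, and for $j=1$ this follows from (\ref{growth}) and $L^{6a}=o(\lambda_1)$. By Cauchy's estimate, its Taylor coefficients have absolute sum at most $e^{o(\lambda_j)}$, and those of degree above $D_j$ have absolute sum at most $e^{-4\lambda_j+o(\lambda_j)}$.

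For each center we store a vector of polynomials in $x$, initially $U_0$. At the $i$-th block, multiply it by $\Psi_i(z+\varrho_jx)$ and discard the terms of degree above $D_j$. Truncate the coefficients at $\pm e^{\lambda_j}$ and round them to multiples of $e^{-4\lambda_j}$. The absolute sum of coefficients is submultiplicative, so the final vector is within $e^{-3\lambda_j}$ of $U_1(z+\varrho_jx)$ for $x\in[-1,1]^p$. The cube $z+\varrho_j[-1,1]^p$ contains the ball of radius $e^{-\lambda_{j-1}}$ about the point being approximated.

Applying $\mathfrak m$ successively now gives $\theta_1,\dots,\theta_n$ with errors $O(e^{-3\lambda_j})$, and we round these to the grid $e^{-2\lambda_j}\mathbb{Z}^p$. For the MLE, maximize the approximate likelihood over the points of this grid lying in the cube and in $\Theta$. Since $\nabla\ell(\hat\theta)=0$, the selected point has likelihood $\ell(\hat\theta)-O(e^{-3\lambda_j})$. By regularity it is within $e^{-\lambda_j}$ of $\hat\theta$. The $j$-th pass uses $O(D_j^p\lambda_j)=O(S_r)$ bits, and $e^{-\lambda_r}=\delta$.
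\hfill////

\section{The likelihood of a two-state system}
Here we introduce the systems for which Theorem~\ref{upper} will be shown to be sharp. From now on $d=p$, $\Theta=\mathbb{R}^p$, the two states are labelled $\pm1$, $X_0=1$, and
\begin{equation}\label{model}
\mathrm{d}Y_t=\theta X_t\mathrm{d}t+\mathrm{d}W_t,\qquad
X\text{ changes sign at the rate }q(Y_t).
\end{equation}
We assume throughout that
\begin{equation}\label{ass}
\begin{split}
&\theta_0\ne0,\ \ \inf q>0,\ \text{ and $q$ has a bounded holomorphic}\\
&\text{extension to a strip }\{y\in\mathbb{C}^p;\ |\mathrm{Im}\,y|<c\}.
\end{split}
\end{equation}
Examples are $q(y)=2+\cos y_1$ and the telegraph signal, for which $q$ is constant.

For a path $x$ of $X$ with jump times $s_1<\dots<s_N$, let $I=\int_0^1x_t\mathrm{d}Y_t$. This is a finite sum of increments, and $|I|\le(2N+1)\|Y\|$. Put
\begin{equation}\label{Z}
Z(\theta)=\sum_{N\ge0}\int_{0<s_1<\dots<s_N<1}e^{\theta\cdot I}\prod_{i=1}^Nq(Y_{s_i})\,\mathrm{d}s .
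\end{equation}
This is a positive real-analytic function of $(\theta,Y)\in\mathbb{R}^p\times\Omega$. When $\theta=0$, the jump times given $Y$ are a Poisson process with intensity $q(Y_t)$. The complete log likelihood is $\theta\cdot I-|\theta|^2/2$. Hence
\[
\ell(\theta)=Z(\theta)\exp\left\{-\frac{|\theta|^2}2-\int_0^1q(Y_t)\mathrm{d}t\right\},\qquad M(\theta)=\nabla\log Z(\theta).
\]
The maximization step only divides by the likelihood, so every $\theta_n$ is regular almost surely.

Let $u_\pm(t)$ be the analogue of (\ref{Z}) for paths on $[0,t]$ ending at $\pm1$, and $v_\pm(t)$ the analogue for paths on $[t,1]$ starting at $\pm1$. Then $Z=u_+v_++u_-v_-$. Decomposing at the last jump and at the first jump respectively gives
\[
(e^{\mp\theta\cdot Y_t}u_\pm)'=q(Y_t)e^{\mp\theta\cdot Y_t}u_\mp,\qquad
(e^{\pm\theta\cdot Y_t}v_\pm)'=-q(Y_t)e^{\pm\theta\cdot Y_t}v_\mp .
\]
Put $\chi^\pm=u_\pm v_\mp/Z$ and $\chi^0=(u_+v_+-u_-v_-)/Z$. The vector $\chi_t(\theta)=(\chi^+,\chi^0,\chi^-)$ satisfies
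\begin{equation}\label{chi}
\mathrm{d}\chi=q(Y_t)A\chi\,\mathrm{d}t+B\chi\circ\mathrm{d}(\theta\cdot Y_t),\quad
A=\begin{pmatrix}0&-1&0\\-2&0&2\\0&1&0\end{pmatrix},
\end{equation}
with $B=\mathrm{diag}(2,0,-2)$. We read this pathwise, as an ordinary differential equation for $e^{-(\theta\cdot Y_t)B}\chi_t$. Note that $\chi^+_t>0$ on $[0,1]$ and $\chi_0^-=0$.

A \emph{direction in} a closed interval $J\subset[0,1]$ is a Cameron--Martin function $h$ vanishing outside the interior of $J$ and at its endpoints. Write $D_h$ for the derivative in $Y$ along $h$. A jump from $\pm1$ at time $t$ contributes $\pm2h(t)$ to $D_hI$, and the paths with such a jump in $\mathrm{d}t$ have weight $u_\pm v_\mp q(Y_t)\mathrm{d}t$. Therefore
\begin{equation}\label{grad}
\begin{split}
D_h\log Z(\theta)&=\int_0^1h(t)\cdot\nabla_\xi\bigl[q(Y_t+\xi)G_t(\theta,\xi)\bigr]_{\xi=0}\mathrm{d}t,\\
G_t(\theta,\xi)&=\chi_t^+(\theta)e^{2\theta\cdot\xi}+\chi_t^-(\theta)e^{-2\theta\cdot\xi}.
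\end{split}
\end{equation}
The next lemma uses the true roughness argument of Friz and Shekhar~\cite{FS}.

\begin{lem}\label{rough}
The following holds for almost every $Y$. Let $\nu$ be any finite linear combination of evaluations and first derivatives at points $\theta\in\mathbb{R}^p$. If $\nu(D_h\log Z)=0$ for all directions $h$ in an interval $J$ of positive length, then $\xi\mapsto\nu(G_t(\cdot,\xi))$ is constant for each $t\in J$.
\end{lem}
{\it Proof: }
By Blumenthal's law, almost surely, for every rational $t<1$, each coordinate vector is a limit point of $(Y_{t+s}-Y_t)/\sqrt s$ as $s\downarrow0$. So if a $C^1$ function $f(t,y)$ vanishes on the graph of $Y$ over $J$, then $\nabla_yf$ vanishes there too. Let $f(t,y)=q(y)\nu(G_t(\cdot,y-Y_t))$. All its $y$-derivatives are $C^1$ in $(t,y)$, and $\nabla_yf$ vanishes on the graph by (\ref{grad}). By induction all $y$-derivatives of positive order vanish there. By analyticity $f(t,\cdot)$ is constant, so $\nu(G_t(\cdot,\xi))$ is bounded in $\xi$. A bounded finite sum of polynomials times real exponentials is constant.
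\hfill////

\begin{lem}\label{nondeg}
Almost surely,
\begin{enumerate}
\item $\theta_i+\theta_j\ne0$ for all $i,j$, and $\theta_i\ne\theta_j$ for $i\ne j$;
\item $\ell$ vanishes at infinity and has a unique maximizer $\hat\theta$, which is nonzero and has a nonsingular Hessian. In particular $\hat\theta$ is regular.
\end{enumerate}
\end{lem}
{\it Proof: }
For $Y_t=\varepsilon tv$ we have $M(\theta)=\varepsilon v\int_0^1e^{-2q(0)t}\mathrm{d}t+O(\varepsilon^2)$, locally uniformly in $\theta$. So none of the analytic functions $\theta_i+\theta_j$, $\theta_j-\theta_0$ $(j\ge1)$ and $M(0)$ vanishes identically on $\Omega$. Their zero sets are then null, by Fubini's theorem along a countable dense set of Cameron--Martin lines. Almost surely $Y$ does not lie in a hyperplane, so $\log Z$ is strictly convex and $M$ is injective. Thus $\theta_i=\theta_j$ with $i<j$ would imply $\theta_0=\theta_{j-i}$. This proves 1., and shows that $0$ is not a critical point of $\ell$.

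Divide $[0,1]$ into $N$ equal cells, and let $N^{-1/6}H_i$ be the $1/3$-H\"older seminorm of $Y$ on the $i$-th cell. The $H_i$ are i.i.d., with a law that does not depend on $N$ and has all moments. A fourth moment bound and the Borel--Cantelli lemma give $\sum_iH_i^3\le CN$ for all large $N$. If $x$ has $N$ jumps, $n_i$ of them in the $i$-th cell, H\"older's inequality gives
\[
|I|\le N^{-1/2}\sum_i(n_i+1)^{2/3}H_i\le C\sqrt N .
\]
Hence (\ref{Z}) stays finite when $e^{\theta\cdot I}$ is replaced by $e^{|I|^2/2}$. Since $2\theta\cdot I-|\theta|^2=|I|^2-|\theta-I|^2$, dominated convergence shows that $\ell$ vanishes at infinity.

Finally, consider the map $\theta\mapsto M(\theta)-\theta=\nabla\log\ell(\theta)$ and the map
\[
(\theta,\theta')\mapsto\bigl(M(\theta)-\theta,\ M(\theta')-\theta',\ \log\ell(\theta)-\log\ell(\theta')\bigr),\quad\theta\ne\theta' .
\]
For almost every $Y$, their derivatives in $Y$ are onto at all values of the arguments. Indeed, by Lemma~\ref{rough} at $t=0$, a linear relation between the components gives a $\nu$ for which $\nu(\chi_0^+e^{2\theta\cdot\xi})$ is constant in $\xi$. Since $\chi_0^+>0$, $\nu$ is a multiple of the evaluation at $0$, which forces the relation to be trivial. Take an orthonormal basis of directions in $[0,1]$. For each $N$, apply the parametric form of Sard's theorem to the first $N$ Gaussian coordinates, on the open set where the derivative in these coordinates is onto. It follows that $0$ is almost surely a regular value of both maps. For the first map, this says that all critical points of $\ell$ are nondegenerate. The second goes from dimension $2p$ to dimension $2p+1$, so it has no zero, and the critical values of $\ell$ are distinct.
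\hfill////\\

Let $\tau$ be $\theta_n$ with $n\geq1$, or $\hat\theta$. The \emph{nodes} of $\theta_n$ are $\theta_0,\dots,\theta_{n-1}$, and its \emph{last node} is $\alpha=\theta_{n-1}$. The only node of $\hat\theta$ is $\alpha=\hat\theta$. The chain rule, or the implicit function theorem, gives
\begin{equation}\label{chain}
c\cdot D_h\tau=\sum_{\text{nodes }z}(T_zc)\cdot\nabla_\theta D_h\log Z(z),\quad c\in\mathbb{R}^p,
\end{equation}
with matrices $T_z$ depending on $Y$. The matrix $T_\alpha$ is invertible: it is $\mathrm{Id}$ for $\theta_n$ and $(\mathrm{Id}-\nabla M(\hat\theta))^{-1}$ for $\hat\theta$. When differentiating $\hat\theta$, we use the maximizer over a large closed ball. This is analytic in $Y$ on the open set where it is unique, interior and nondegenerate.

By Lemma~\ref{nondeg} and inner regularity, for each $\gamma>0$ there is a compact set $\Omega_\gamma\subset\Omega$ with $P(\Omega_\gamma)\ge1-\gamma$ and the following two properties.
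\begin{itemize}
\item On $\Omega_\gamma$, $\tau$ agrees with a function having bounded first and second derivatives in a uniform neighborhood of $\Omega_\gamma$.
\item The $1/3$-H\"older norm of $Y$ is bounded on $\Omega_\gamma$. So are $z$, $T_z$, $\chi_t(z)$, $\nabla\chi_t(z)$, $T_\alpha^{-1}$, $1/\chi^+_t(\alpha)$, $1/|\alpha|$ and, for $z\ne\alpha$, $1/|\alpha\pm z|$, uniformly in $t$ and in the nodes $z$.
\end{itemize}

\begin{lem}\label{ac}
Conditionally on the path outside a block $J$, $\tau$ has a density.
\end{lem}
{\it Proof: }
Suppose that $c\cdot D_h\tau=0$ for all directions in $J$, and apply Lemma~\ref{rough} to (\ref{chain}). The resulting constant function contains the term $2\chi^+_t(\alpha)(T_\alpha c\cdot\xi)e^{2\alpha\cdot\xi}$, which no other term can cancel by Lemma~\ref{nondeg}. So $c=0$. Thus, almost surely, $\tau$ is a submersion in finitely many of the Gaussian coordinates of the Brownian bridge on $J$. The preimage of a null set under a submersion is null.
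\hfill////

\section{Two Gaussian estimates}
Here we give quantitative forms of Lemmas~\ref{rough} and \ref{ac}. We use Theorem~8 of Carbery and Wright~\cite{CW}: there is an absolute constant $C$ such that every nonzero real polynomial $f$ of degree at most $D$ in independent standard normal variables satisfies
\begin{equation}\label{CW}
P(|f|\le b\|f\|_2)\le CDb^{1/D},\quad b>0 .
\end{equation}
By piecewise linear approximation, (\ref{CW}) also holds for continuous polynomials on $\Omega$.

Fix a block $J$ and $R\geq1$. A \emph{system} consists of real square matrices $\mathcal{A},\mathcal{B}_1,\dots,\mathcal{B}_p$ and vectors $w,V$, of a common dimension at most $L^{p+1}$. We require that the $\mathcal B_i$ commute and that all operator and Euclidean norms are at most $R$. Let $V_t$ start from $V$ at the left end of $J$ and solve
\[
\mathrm{d}V_t=q(Y_t)\mathcal{A}V_t\mathrm{d}t+\sum_i\mathcal{B}_iV_t\circ\mathrm{d}Y^i_t .
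\]
The \emph{response} of the system is $\Gamma_t(\xi)=q(Y_t+\xi)\,w\cdot e^{\xi\cdot\mathcal{B}}V_t$. Put $\beta=2p+20$, divide $J$ into $N=\lceil L^\beta\rceil$ equal intervals, and call their left ends the \emph{grid times}.

\begin{lem}\label{norris}
Let $s\ge1$ be an integer and $s\log L\le u\le L^2$. There is an event $\mathcal{N}_L$, depending only on the path in $J$, with $P(\mathcal{N}_L)\to0$ as $L\to\infty$ uniformly in $s$ and $u$, and with the following property. Outside $\mathcal{N}_L$, if $\sup_J|Y|\le R$, every system such that
\[
\max_{1\le|\kappa|\le s}|\partial^\kappa\Gamma_t(0)|\ge e^{-u}
\]
for at least half of the grid times $t$ satisfies $\sup_{t\in J}|\nabla\Gamma_t(0)|\ge e^{-34\beta u}$.
\end{lem}
{\it Proof: }
Constants $C$ depend only on $p,q,J,R$, and $L$ is large. Put $\eta=(|J|/N)^{1/2}$ and $D=\lceil32u/\log L\rceil$. Then
\[
L^{-\beta}\le\eta\le L^{-\beta/2},\qquad s\le D\le L^2,\qquad \eta^D\ge e^{-33\beta u}.
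\]
First fix a system. Call a grid time $t$ \emph{active} if $|Y|\le R$ on $J$ up to time $t$, and $|\partial^\kappa\partial_i\Gamma_t(0)|\ge e^{-u}/2$ for some $i$ and $|\kappa|<s$. We claim that at an active time, conditionally on the past,
\begin{equation}\label{onestep}
\sup_{t\le t'\le t+\eta^2}|\nabla\Gamma_{t'}(0)|\ge\eta^D
\end{equation}
has probability at least $1/2$.

For a number $\sigma$ and a continuous path $x$ on $[0,1]$, solve
\[
U'(v)=\sigma q(Y_t+x(v))e^{-x(v)\cdot\mathcal{B}}\mathcal{A}e^{x(v)\cdot\mathcal{B}}U(v),\quad U(0)=V_t,
\]
and put $f(\sigma,x)=\partial_{\xi_i}[q(Y_t+\xi)\,w\cdot e^{\xi\cdot\mathcal{B}}U(1)]_{\xi=x(1)}$. Then $\partial_i\Gamma_{t+\varepsilon^2}(0)$ has the conditional law of $f(\varepsilon^2,\varepsilon W)$, where $W$ is a Brownian motion, and $f(0,x)=\partial_i\Gamma_t(x(1))$. We have $|V_t|\le C$, so $f$ is holomorphic and bounded by $C$ on the complex ball $|\sigma|+\|x\|<1/C$. Let $f_D$ be its Taylor polynomial of degree $D$ at the origin. With $\iota(v)=v$, put
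\[
\Upsilon(\varepsilon,\xi)=Ef_D(\varepsilon^2,\varepsilon W+\xi\iota),\qquad
b=\max_{\eta/2\le\varepsilon\le\eta}\|f_D(\varepsilon^2,\varepsilon W)\|_2 .
\]
The function $\Upsilon$ is a polynomial of degree at most $2D$ in $p+1$ variables, and its coefficient of $\xi^\kappa$ is $\partial^\kappa\partial_i\Gamma_t(0)/\kappa!$. The Cameron--Martin formula and the Schwarz inequality give $|\Upsilon|\le e^{2p}b$ on $[\eta/2,\eta]^{p+1}$. By Bernstein's growth bound in each variable, a polynomial of this degree bounded by $1$ on $[1/2,1]^{p+1}$ has coefficients at most $C^D$. Since $\kappa!\le s^s\le e^{2u}$ and $\eta^s\ge e^{-\beta u}$,
\[
b\ge C^{-D}\eta^se^{-u}/\kappa!\ge C^{-D}e^{-(\beta+3)u}\ge\eta^{D/4}.
\]
Take $\varepsilon$ attaining $b$. By (\ref{CW}),
\[
P(|f_D(\varepsilon^2,\varepsilon W)|\le\eta^{D/2})\le CD\eta^{1/4}\le1/4 .
\]
With probability at least $3/4$ we have $\|W\|\le C$, and then $|f-f_D|\le(C\eta)^D$ at $(\varepsilon^2,\varepsilon W)$ by Cauchy's estimate. This proves the claim. Consequently, the event that at least $N/2$ times are active and (\ref{onestep}) fails at all of them has probability at most $2^{-N/2}$.

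Now let the system vary. If $\sup_J|Y|\le R$, then on a fixed complex neighborhood of $0$, $\Gamma_t$ is Lipschitz in the system with a constant $C$ independent of the dimension. So $\partial^\kappa\Gamma_t(0)$ has Lipschitz constant at most $e^{3u}$ for $|\kappa|\le s$. In each dimension, take an $e^{-34\beta u}$-net of the set of systems. These nets can be chosen with at most $\exp(CL^{2p+4})$ elements in total. Let $\mathcal{N}_L$ be the union of the above events over their elements. Then $P(\mathcal{N}_L)\to0$. If a system satisfies the hypothesis, its neighbor in the net has at least $N/2$ active times. Outside $\mathcal N_L$ that neighbor satisfies (\ref{onestep}) at some grid time, so the original system has $\sup_J|\nabla\Gamma_t(0)|\ge\eta^D/2$.
\hfill////

\begin{lem}\label{density}
Let $0<\sigma\le1/2$ and $N\le N'\le1/\sigma$, and let $\mathcal E\subset[-1/\sigma,1/\sigma]^{N'}$ be a Borel set. Let $\Phi$ be an $\mathbb{R}^N$-valued $C^2$ map on the $\sigma$-neighborhood of $\mathcal E$, with second derivative of norm at most $1/\sigma$. Assume that $\max_j|c\cdot\partial_j\Phi|\ge\sigma$ on $\mathcal E$ for all unit vectors $c$. Then, for a standard normal vector $x$ and any Borel set $H$ with volume $|H|$,
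\[
P(x\in\mathcal E,\ \Phi(x)\in H)\le\sigma^{-12N}|H| .
\]
\end{lem}
{\it Proof: }
At each point of $\mathcal E$, select $N$ columns of the Jacobian matrix with the largest absolute determinant. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So the selected matrix has least singular value at least $\sigma/\sqrt N\ge\sigma^2$. There are at most $\sigma^{-N}$ selections. Fix one, and condition on the other coordinates. Cover $[-1/\sigma,1/\sigma]^N$ by at most $\sigma^{-8N}$ cubes of side $\sigma^5$. On a cube containing a point of $\mathcal E$ with this selection, the derivative varies by at most $\sigma^3\le\sigma^2/2$. Hence $\Phi$ is injective on the cube, with absolute Jacobian determinant at least $\sigma^{3N}$. The normal density is at most $1$, and summing gives the result.
\hfill////

\section{The lower bound}
Here we consider a sequence $\delta\to0$ and, for each $\delta$, an $r$-pass algorithm with $S\ge L$ bits. Let $\mathcal{P}$ be generated by the seed and $Y_{t_1},\dots,Y_{t_K}$. Let $\omega_i$ be the Brownian bridge of $Y$ on the $i$-th block, and write $\omega_{-i}$ for the other bridges. A \emph{transcript} $\Pi$ is the list of states produced up to a specified visit. It takes at most $2^{rKS}$ values. Given $\mathcal{P}$, the bridges are independent, and each event $\{\Pi=\varpi\}$ is a product of conditions on single bridges. Therefore $\omega_i$ and $\omega_{-i}$ are independent given $(\mathcal{P},\Pi)$.

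Let $\mathcal{G}$ be a $\sigma$-field and $\lambda$ a number, both depending on $\delta$. We say that $\tau$ is \emph{hidden from $\mathcal{G}$ at scale $\lambda$} if for each $\gamma>0$ there is $C$ such that, for small $\delta$,
\[
P(\tau\in H)\le\gamma
\]
for every $\mathcal{G}$-measurable random Borel set $H\subset\mathbb{R}^p$ with $|H|\le e^{-C\lambda}$. By Fubini's theorem, $H$ may also depend on additional independent randomness.

\begin{lem}\label{step}
Let $\tau$ be $\theta_n$ or $\hat\theta$, with last node $\alpha$, and let $\Pi$ be a transcript. Let $\log L\le\lambda\le\lambda'\le L$, where $\lambda'=(S\lambda^p)^{1/(p+1)}$. If $\alpha$ is hidden from $(\mathcal{P},\Pi,\omega_i)$ at scale $\lambda$, then $\tau$ is hidden from $(\mathcal{P},\Pi,\omega_{-i})$ at scale $\lambda'$.
\end{lem}
{\it Proof: }
The idea is that a transcript which locates $\tau$ does so for many completions of the $i$-th block at once, and this says more about $\omega_i$ than $rKS$ bits can.

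Fix $\gamma\in(0,1/6)$. Let $J$ be the $i$-th block and $n$ the number of nodes. Put $s=\lceil\lambda'/\lambda\rceil$ and $m=s^p$, so that
\[
s\log L\le s\lambda\le2\lambda',\qquad m\le L^p,\qquad m\lambda'\ge S .
\]
Suppose that $H$ is measurable with respect to $(\mathcal{P},\Pi,\omega_{-i})$, that $|H|\le e^{-C_*\lambda'}$, and that $P(\tau\in H)\ge6\gamma$. We derive a contradiction for large $C_*$ and small $\delta$. The other constants below may depend on $\gamma$, but not on $C_*$, $H$ or $\delta$.

Given $(\mathcal{P},\Pi)$, draw $m$ independent copies of $\omega_{-i}$, independently of $\omega_i$. Together with $\mathcal P$ and $\omega_i$ they form paths $Y^1,\dots,Y^m$ which agree on $J$. Jointly with $(\mathcal P,\Pi)$, each $Y^a$ has the law of $Y$. A superscript $a$ will mean evaluation at $Y^a$.

\medskip\noindent{\it Step 1: separating the nodes.}
For each $a$ and each grid time $t$ of $J$, choose measurably a polynomial $\pi_{a,t}$ on $\mathbb{R}^p$, of norm $1$ in $L^2$ of the standard normal law, such that
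\begin{enumerate}
\item[(i)] $\pi_{a,t}$ and its gradient vanish at $\pm z$ for all nodes $z$ of all $Y^b$, $b\ne a$;
\item[(ii)] $g(\partial/2)(1/q)(Y_t)=0$ whenever $g$ is the product of $\pi_{a,t}$ and a polynomial of degree at most $4n$.
\end{enumerate}
These are at most $Cm$ homogeneous linear conditions, so we can take the degree to be at most $D_0=Cs$. The choice depends only on $\mathcal P$, $\omega_i$ and the copies other than $a$. By expansion in Hermite polynomials, the coefficients have absolute sum at most $e^{Cs\log L}\le e^{C\lambda'}$.

By (\ref{CW}), the part of a fixed ball where $|\pi_{a,t}|<e^{-C_1D_0\lambda}$ has volume at most $CD_0e^{-C_1\lambda}\le e^{-(C_1-2)\lambda}$. Take $C_1$ large. The hypothesis on $\alpha$ then gives a constant $C_2$ such that, for every $a$ and $t$,
\[
P\bigl(Y^a\in\Omega_\gamma,\ |\pi_{a,t}(\alpha^a)|<e^{-C_2\lambda'}\bigr)\le\gamma .
\]
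Call $a$ \emph{good} if $Y^a\in\Omega_\gamma\setminus\mathcal{N}_L$ and $|\pi_{a,t}(\alpha^a)|\ge e^{-C_2\lambda'}$ for at least half of the grid times. Here $\mathcal{N}_L$ comes from Lemma~\ref{norris}, with the deterministic parameters specified in Step~2. By Markov's inequality, $a$ is good with probability at least $1-4\gamma$ for small $\delta$. So each $a$ is good and satisfies $\tau^a\in H^a$ with probability at least $2\gamma$. It follows that
\begin{equation}\label{many}
P(\text{at least $\gamma m$ indices $a$ are good and satisfy }\tau^a\in H^a)\ge\gamma .
\end{equation}

\medskip\noindent{\it Step 2: the derivative in $\omega_i$.}
Fix $\mathcal{P}$, the value of $\Pi$, the copies, and a nonempty set $\mathcal{C}\subset\{1,\dots,m\}$. Regard $\Phi=(\tau^a)_{a\in\mathcal{C}}$ as a function of $\omega_i$, and consider a point at which all $a\in\mathcal{C}$ are good. For a unit vector $c=(c_a)_{a\in\mathcal C}$ and a smooth function $f(\theta)$, put
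\[
\nu_t(f)=\sum_{a\in\mathcal{C}}\ \sum_{\text{nodes $z$ of }Y^a}(T^a_zc_a)\cdot\nabla_\theta[f\chi^a_t](z)\ \in\mathbb{R}^3,
\]
with components $\nu^+_t,\nu_t^0,\nu^-_t$. Let
\[
\bar G_t(\xi)=\nu_t^+(e^{2\theta\cdot\xi})+\nu_t^-(e^{-2\theta\cdot\xi}),\qquad
\Gamma_t(\xi)=q(Y_t+\xi)\bar G_t(\xi).
\]
By (\ref{grad}) and (\ref{chain}), for directions $h$ in $J$,
\begin{equation}\label{DPhi}
c\cdot D_h\Phi=\int_Jh(t)\cdot\nabla\Gamma_t(0)\,\mathrm{d}t .
\end{equation}

We check that $\Gamma/\sqrt m$ is the response of a system. Each summand of $\nu_t$ is a linear map $\zeta$ from $(f(z),\nabla f(z))\in\mathbb{R}^{p+1}$ to $\mathbb{R}^3$. Let $V_t$ be the list of these maps. On each of them define
\[
(\mathcal{A}\zeta)(f)=A\zeta(f),\qquad(\mathcal{B}_j\zeta)(f)=B\zeta(\theta^{(j)}f),
\]
where $\theta^{(j)}$ is the $j$-th coordinate, and define $w$ by $w\cdot V_t=(\nu_t^+(1)+\nu_t^-(1))/\sqrt m$. The $\mathcal B_j$ commute. Since the paths $Y^a$ agree on $J$, (\ref{chi}) gives the required equation for $V_t$. The dimension is at most $3(p+1)nm\le L^{p+1}$. The matrices are block diagonal and $|c|=1$, so all norms are bounded by a constant $R$ determined by $\Omega_\gamma$. We take $R$ to bound $\|Y\|$ on $\Omega_\gamma$ as well.

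Choose $a$ with $|c_a|\ge m^{-1/2}$, and write $\alpha=\alpha^a$ and $c'=T^a_\alpha c_a$. At a grid time with $|\pi_{a,t}(\alpha)|\ge e^{-C_2\lambda'}$, put
\[
g(\theta)=\pi_{a,t}(\theta)\,\bigl(c'\cdot(\theta-\alpha)\bigr)\,|\theta+\alpha|^2\prod_{z\ne\alpha}|\theta-z|^2|\theta+z|^2,
\]
where the product is over the other nodes of $Y^a$. This polynomial vanishes at $\alpha$. It vanishes with its gradient at $-\alpha$, and at $\pm z$ for every other node $z$ of every copy. Therefore
\[
g(\partial/2)\bar G_t(0)=\nu_t^+(g)+\nu_t^-(g(-\,\cdot))=\chi_t^{a,+}(\alpha)\,c'\cdot\nabla g(\alpha).
\]
By the bounds on $\Omega_\gamma$, this has absolute value at least $e^{-C\lambda'}$. On the other hand,
\[
\bar G_t(\xi)=\frac{\Gamma_t(0)}{q(Y_t+\xi)}+\frac{\Gamma_t(\xi)-\Gamma_t(0)}{q(Y_t+\xi)} ,
\]
and the first term contributes nothing to $g(\partial/2)\bar G_t(0)$, by (ii). The derivatives of $1/q$ at $Y_t$ of order up to $D_0+4n$ are at most $e^{C\lambda'}$, by Cauchy's estimate. Leibniz' rule now gives
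\[
\max_{1\le|\kappa|\le D_0+4n}|\partial^\kappa\Gamma_t(0)|\ge e^{-C\lambda'} .
\]
This holds for at least half of the grid times. Apply Lemma~\ref{norris} to $\Gamma/\sqrt m$, with the order $D_0+4n$ and with $u$ a large constant multiple of $\lambda'$. We obtain, simultaneously for all unit vectors $c$,
\begin{equation}\label{big}
\sup_{t\in J}|\nabla\Gamma_t(0)|\ge e^{-C\lambda'} .
\end{equation}

\medskip\noindent{\it Step 3: counting.}
The function $t\mapsto\nabla\Gamma_t(0)$ is $1/3$-H\"older with constant $C\sqrt m\le e^{C\lambda'}$. Divide $J$ into $\lceil e^{C'\lambda'}\rceil$ equal intervals, with $C'$ large. Let $h_j$ run over the tent functions on these intervals, in each coordinate, normalized in the Cameron--Martin space. By (\ref{DPhi}) and (\ref{big}),
\[
\max_j|c\cdot D_{h_j}\Phi|\ge e^{-C\lambda'} .
\]
The $h_j$ are orthonormal. Under the bridge measure, the coordinates of $\omega_i$ along them are standard normal and independent of the remainder, on which we condition. On $\Omega_\gamma$ these coordinates are at most $e^{C\lambda'}$. The second derivative of $\Phi$ in them is at most $C\sqrt m$ in a fixed neighborhood. So Lemma~\ref{density} applies with $\sigma=e^{-C\lambda'}$, $N=p|\mathcal C|$ and the fixed set $\prod_{a\in\mathcal C}H^a$. It shows that
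\[
\{\omega_i;\ \text{every $a\in\mathcal{C}$ is good and satisfies }\tau^a\in H^a\}
\]
has bridge measure at most $e^{-(C_*-C_3)\lambda'|\mathcal{C}|}$, for some constant $C_3$.

Given $\mathcal{P}$, $\Pi=\varpi$ and the copies, the law of $\omega_i$ has density at most $1/P(\Pi=\varpi|\mathcal{P})$ with respect to the bridge measure. Take $C_*>C_3$, and sum over $\varpi$ and over the sets $\mathcal{C}$ with $|\mathcal{C}|\ge\gamma m$. Then (\ref{many}) gives
\[
\gamma\le2^{m+rKS}e^{-(C_*-C_3)\gamma m\lambda'} .
\]
Since $m\lambda'\ge S$ and $\lambda'\to\infty$, this is false for large $C_*$.
\hfill////

\begin{thm}\label{lower}
Consider the system (\ref{model}) under (\ref{ass}), and let $K>r$. Let $\tau=\hat\theta$, or $\tau=\theta_n$ with $n>r$. The outputs $\tilde\tau$ of any $r$-pass algorithms with $S=o(S_r)$ bits, along any sequence $\delta\to0$, satisfy
\[
P(|\tilde\tau-\tau|\le\delta)\to0 .
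\]
For $\tau=\theta_n$ with $1\le n\le r$, the same holds if $S=o(L)$.
\end{thm}
{\it Proof: }
For the first assertion we may assume $S\ge L$. The scales (\ref{scales}) then satisfy $\lambda_r=o(L)$. For $0\le j\le r$, put $\tau_j=\hat\theta$ in the first case and $\tau_j=\theta_{n-r+j}$ in the second. Then $\tau_{j-1}$ is the last node of $\tau_j$. Let $\Pi_0$ be empty, and let $\Pi_j$ be the transcript up to and including the visit to block $K-j$ in pass $j$. Put
\[
\mathcal{G}_j=\sigma(\mathcal{P},\Pi_j,\omega_{-(K-j)}).
\]
We show by induction that $\tau_j$ is hidden from $\mathcal{G}_j$ at scale $\lambda_j$.

By Lemma~\ref{ac}, $\tau_0$ has a conditional density given $\mathcal G_0$, and this density does not depend on $\delta$. Since $\lambda_0\to\infty$, the assertion holds for $j=0$. For $j\geq1$, the visits included in $\Pi_j$ but not in $\Pi_{j-1}$ avoid the block $K-j+1$. Hence
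\[
\sigma(\mathcal{P},\Pi_j,\omega_{K-j})\subset\mathcal{G}_{j-1},
\]
and Lemma~\ref{step} with $i=K-j$ gives the induction step.

The output is $\mathcal{G}_r$-measurable. The ball of radius $\delta$ about it has volume $O(e^{-pL})$, which is eventually smaller than $e^{-C\lambda_r}$ for every $C$. This proves the first assertion.

If $S=o(L)$, then given the seed, the balls of radius $\delta$ about all possible outputs have total volume $O(2^S\delta^p)\to0$. The second assertion follows from Lemma~\ref{ac}.
\hfill////\\

In (\ref{model}), $\theta_n$ and $\hat\theta$ are regular almost surely. So both orders in Theorem~\ref{upper} are optimal there, up to constant factors, for every $p$, $n$ and $r<K$.

\section{Finite-dimensional filters}
Here we return to exact computation. An \emph{$r$-pass finite-dimensional filter} is a scheme as in Section~2 with the state space $\{0,1\}^S$ replaced by some $\mathbb{R}^N$. We require that, almost surely, each update and the output map are H\"older continuous near the state to which they are applied. The exponent is deterministic; the neighborhood and the constant may depend on $Y$.

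This covers passes that solve an equation
\[
\mathrm{d}\zeta_t=a(t,\zeta_t,Y_t)\mathrm{d}t+b(t,\zeta_t,Y_t)\mathrm{d}Y_t
\]
with coefficients uniformly Lipschitz and of linear growth in $\zeta$, with locally Lipschitz operations between passes; see Kunita~\cite{K} for the continuity of the flow. Such a pass can be cut at any partition, so the condition $K>r$ is no restriction for it. The definition also covers the algorithm of \cite{F} for (\ref{model}), with the state $(\theta,U)$, because the $\Psi_i$ are entire.

\begin{cor}
Consider the system (\ref{model}) under (\ref{ass}), and let $K>r$. An $r$-pass finite-dimensional filter whose output equals $\theta_n$ with positive probability exists if and only if $r\ge n$. There is none whose output equals $\hat\theta$ with positive probability.
\end{cor}
{\it Proof: }
If $r\ge n$, the EM algorithm is such a filter. Conversely, take any $r$-pass finite-dimensional filter. After each visit, truncate the coordinates of the state at $\pm1/\delta$ and round them to multiples of $\delta^C$, where $C$ is large in terms of $rK$ and the H\"older exponent. This is an algorithm with $O(L)=o(S_r)$ bits. Almost surely, for small $\delta$, its output is within $\delta$ of the output of the filter. The result follows from Theorem~\ref{lower}.
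\hfill////

\begin{rem}\upshape
The lower bound is proved for (\ref{model}), and so shows that Theorem~\ref{upper} cannot be improved over the class (\ref{family}). It does not hold for every member: if the rates are known and the drift does not depend on $X$, the MLE is a function of finitely many integrals of the path. It also does not exclude cheap estimators that agree with the MLE up to the statistical error as $T\to\infty$, such as the one-step estimator of Khasminskii and Kutoyants~\cite{KK}.
\end{rem}

\end{document}
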